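\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator*{\E}{\mathbf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}

\title{Learning One-Layer ReLU Generative Models\\ with Arbitrary Weights and Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

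\begin{abstract}
A one-layer ReLU generative model outputs $\max(Wz+\mu,0)\in\R^d$, where $z$ is a standard Gaussian vector. Wu, Dimakis and Sanghavi gave an efficient algorithm for learning its output distribution when the biases are nonnegative and $WW^T$ is well conditioned, and left negative biases open. The conditioning assumption also excludes every network whose latent dimension is smaller than $d$.

We remove both assumptions. For any network with $B$-bit parameters, we find a network whose output is $\eps$-close in total variation distance, using $\poly(d/\eps)$ samples and $\poly(d,B,1/\eps)$ time. Following Fotakis, Kalavasis, Kontonis and Tzamos, we treat the outputs as coarse data and use them to simulate statistical queries about the hidden Gaussian. Rectification is not information preserving, so general queries cannot be simulated. We identify a restricted class of queries that can be simulated and that suffices for learning.
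\end{abstract}

\section{Introduction}

A generative network transforms Gaussian noise into samples from a complicated distribution. The simplest nonlinear example applies an affine map and then replaces each negative coordinate by zero. The same distribution arises in censored statistics, when each coordinate of a Gaussian vector is recorded only above a detection limit. With one more linear layer after the rectification, learning the output distribution is already hard for statistical query algorithms \cite{CLL22}. For a single layer, the known efficient algorithms need assumptions on the weights and the biases \cite{WDS19,BDGW25}.

Fotakis, Kalavasis, Kontonis and Tzamos \cite{FKKT21} observed that a rectified sample is a \emph{coarse} sample: it reveals which cell of a convex partition contains the hidden Gaussian vector. They used this to estimate the mean when the covariance is known. For finitely many labels, they also showed how to bypass a non-concave likelihood. They simulate statistical queries about the fine data by reweighting the coarse samples, and then run a convex method designed for fine data. We apply this second idea to the ReLU partition with unknown weights, a problem that they do not consider.

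\subsection{Our Model and Results}

\begin{definition}[Generative Process of Rectified Data]
Let $W\in\R^{d\times k}$ and $\mu^\star\in\R^d$. A sample is produced in three steps.
\begin{enumerate}
\item Draw $z\sim\N(0,I_k)$.
\item Form $x=Wz+\mu^\star$, whose law is $P=\N(\mu^\star,\Sigma^\star)$ with $\Sigma^\star=WW^T$.
\item Reveal only the coordinatewise maximum $y=\max(x,0)$.
\end{enumerate}
We write $P_+$ for the law of $y$. The model has \emph{$B$-bit parameters} if all entries of $\mu^\star$ and $\Sigma^\star$ are multiples of $2^{-B}$ and have absolute value at most $2^B$.
\end{definition}

If $W$ and $\mu^\star$ have $b$-bit entries in this sense, we may take $B=O(b+\log k)$.

\begin{question}\label{q:main}
Can $P_+$ be learned in total variation distance in polynomial time, with no assumption on the biases or on the rank and conditioning of $W$?
\end{question}

Two examples show the difficulty. If $x=(z_1,z_1+\delta z_2)$, then $\delta$ must be learned to small \emph{relative} error, however tiny it is. If $x=(z_1,-z_1+\delta z_2)$, then a tiny $\delta$ is invisible, since the two coordinates are almost never positive together. So some small eigenvalues of $\Sigma^\star$ must be learned and others cannot be. In high dimensions, the relevant ones are spread over exponentially many principal submatrices, one for each set of positive coordinates, and the sample may never repeat such a set.

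We answer Question~\ref{q:main} affirmatively.

\begin{theorem}[Learning from Rectified Samples]\label{thm:main}
There is an algorithm that, given $\eps\in(0,1/2)$, $B$, and sample access to a model $P_+$ with $B$-bit parameters, draws $\poly(d/\eps)$ samples and runs in time $\poly(d,B,1/\eps)$. With probability at least $99\%$, it outputs a Gaussian $Q=\N(\mu,\Sigma)$ with
\[
\TV(Q_+,P_+)\le\eps .
\]
\end{theorem}

The output is itself a one-layer network, with weights $\Sigma^{1/2}$ and bias $\mu$. The number of samples does not depend on $B$. For real parameters we get the following consequence, in which the condition number affects only the running time, and only through its logarithm.

\begin{corollary}[Real Parameters]\label{cor:real}
The same bounds hold, with probability at least $98\%$, for all real parameters with $\|\mu^\star\|_\infty\le2^B$ and $2^{-B}I\preceq\Sigma^\star\preceq2^BI$.
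\end{corollary}

\paragraph{Statistical Queries from Rectified Samples.}
The reduction of \cite{FKKT21} needs the coarsening to preserve total variation distance up to a factor. The second example above shows that rectification does not. We therefore restrict the queries. Call the set of coordinates that are positive by a small margin the \emph{pattern} of a sample.

\begin{inftheorem}[Pattern Queries]
For each $T\subseteq[d]$, let $q_T$ be a quadratic polynomial in the coordinates in $T$. From rectified samples we can efficiently estimate $\E[q_T(x)]$, where $x\sim P$ and $T$ is the pattern of an \emph{independent} sample. Together with pairwise moments, these queries determine $P_+$.
\end{inftheorem}

The two parts are made precise in Propositions~\ref{prop:sq} and~\ref{prop:tv}.

\begin{remark}
Our polynomials have large degree, and we do not optimize them. The output network may have latent dimension as large as $d$. When $\Sigma^\star$ is singular, closeness in total variation can require exact linear relations. We recover them using the finite precision of the parameters, and we make no claim about singular models with arbitrary real parameters.
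\end{remark}

\subsection{Related Work}

Let $\kappa$ be the condition number of $\Sigma^\star$. Wu, Dimakis and Sanghavi \cite{WDS19} learn $P_+$ efficiently from $\widetilde O(\kappa^2d^2/\eps^2)$ samples when $\mu^\star\ge0$, and they raise negative biases as an open problem. Bhattacharyya, Daskalakis, Gouleakis and Wang \cite{BDGW25} allow general coordinatewise censoring and recover $P$ itself. They assume that every pair of coordinates is observed with probability at least a constant $\alpha$, and they use $\widetilde O(\kappa^2d^2/(\alpha\eps^2))$ samples. Both works estimate $\Sigma^\star$ entry by entry, which causes the polynomial dependence on $\kappa$. Truncated estimation \cite{DGTZ18} avoids this dependence, but it needs a constant fraction of the samples to be positive in all coordinates.

Jalal, Kang, Uppal, Ramchandran and Price \cite{JKURP23} study a conditional version of the model with nonsingular covariance. They bound the sample complexity of maximum likelihood, with a logarithmic dependence on $\kappa$ and a much better dependence on $d$ and $\eps$ than ours. We know of no polynomial bound on the time needed to compute that estimator.\footnote{The log-likelihood of a sample need not be concave in the natural parameters $h=\mu/\sigma^2$ and $\lambda=1/\sigma^2$, even for $d=1$. A zero contributes $\log\Phi(-h/\sqrt\lambda)$, whose Hessian is indefinite at $h=0$.} For general convex partitions, Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu \cite{KMZZZ26} give a polynomial-time version of the mean estimator of \cite{FKKT21}, assuming identity covariance and information preservation. To our knowledge, Theorem~\ref{thm:main} is the first polynomial-time guarantee for arbitrary biases, and the first for general weight matrices of deficient rank.

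Several of our tools come from elsewhere. Adding noise at several levels and extrapolating is the SIMEX method \cite{CS94}. Randomizing a selection event is common in selective inference \cite{TT18}. Our treatment of pairs rests on Price's theorem \cite{Pri58}. Repeated preconditioning gives a logarithmic dependence on $\kappa$ in private covariance estimation \cite{KLSU19}. Alternating ellipsoids with lattice reduction goes back to \cite{Len83,GLS88}.

\section{Notation and Preliminaries}

Let $\bar x=(1,x)$, with coordinates indexed by $0,\dots,d$. The \emph{moment matrix} of a Gaussian $Q$ is $\E_Q[\bar x\bar x^T]$. Every matrix $M\succeq0$ with $M_{00}=1$ is the moment matrix of a unique, possibly singular, Gaussian. We write $M^\star$ for that of $P$. For $T\subseteq[d]$, $\bar x_T$ and $M_T$ are the restrictions to the indices $\{0\}\cup T$, and $M_T^+$ is the pseudoinverse of $M_T$. A linear functional $G$ \emph{separates} $M$ if $G(M^\star-M)>0$. Constants in $O(\cdot)$ are absolute.

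Given a Gaussian $Q=\N(\mu,\Sigma)$, we set
\[
m=\mu-\mu^\star,\qquad \Delta=\Sigma-\Sigma^\star,\qquad P_s=\N(\mu^\star+sm,\Sigma^\star+s\Delta)\quad(0\le s\le1).
\]
For a $C^2$ function $F$ whose derivatives grow at most polynomially, the Gaussian interpolation formula reads
\begin{equation}\label{eq:interp}
\frac{d}{ds}\E_{P_s}[F]=\E_{P_s}\Big[\sum_jm_j\partial_jF+\frac12\sum_{i,j}\Delta_{ij}\partial_{ij}F\Big].
\end{equation}
The algorithm may read samples, and draw Gaussians, to any polynomial number of bits. We use four known results.

\begin{fact}[Powers--St\o rmer \cite{PS70}]\label{f:ps}
For $X,Y\succeq0$, the quantity $\|X^{1/2}-Y^{1/2}\|_F^2$ is at most the trace norm of $X-Y$, and hence at most $\sum_{i,j}|X_{ij}-Y_{ij}|$.
\end{fact}

\begin{fact}[\cite{GJ95}, with Theorems 2.6.7 and 2.14.1 of \cite{VW96}]\label{f:uc}
Let $\{f_w\}$ be a countable family of functions with parameters $w\in\R^p$ and $|f_w|\le F$. Suppose that one program evaluates $f_w(\cdot)$ using at most $\ell$ real arithmetic operations and comparisons. For $N$ independent samples, the expected supremum over $w$ of the absolute difference between the empirical and true means of $f_w$ is $O(\|F\|_{L_2}\sqrt{p\ell/N})$.
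\end{fact}

For an ellipsoid $\{v\in\R^n:(v-a)^TH^{-1}(v-a)\le1\}$ that contains a point $v^\star$, a \emph{shallow cut} is a vector $c\ne0$ with $c^Tv^\star\le c^Ta+\sqrt{c^THc}/(n+1)$.

\begin{fact}[Shallow-Cut Ellipsoid Method, Section 3.3 of \cite{GLS88}]\label{f:ell}
Let $\|v^\star\|_2\le R$. There is an algorithm that presents rational ellipsoids containing $v^\star$, receives a shallow cut for each, and reaches $\det H\le\zeta$. The number of rounds and the bit size of every ellipsoid are $\poly(n,\log R,\log(1/\zeta))$. The running time is polynomial in these and in the bit size of the cuts. (For $n=1$, intervals suffice.)
\end{fact}

\begin{fact}[Lattice Reduction \cite{LLL82}]\label{f:lll}
Given a rational $n\times n$ matrix $H\succ0$, one can find in polynomial time a nonzero $c\in\mathbb Z^n$ with $c^THc\le2^{(n-1)/2}(\det H)^{1/n}$.
\end{fact}

\section{Learning from Rectified Samples}

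\subsection{Overview of the Proof of Theorem~\ref{thm:main}}

We search for $M^\star$ with the ellipsoid method. For each candidate $M$, we either separate it or certify that its Gaussian $Q$ has nearly the correct output distribution. The first test uses single coordinates and pairs (Section~\ref{sec:pairs}). A candidate that passes has small additive error on every pair of coordinates that is often observed.

We next need relative error on the submatrix $M_T$, for a typical pattern $T$. The obstacle is selection bias: a sample with pattern $T$ is far from Gaussian on $T$. To remove the bias, we compute the pattern from a $\rho$-correlated copy of $x$. For each fixed $T$, this is rejection sampling with a smooth acceptance probability. When $\rho$ is close to $1$, the additive estimates let us carry it out from the observed coordinates alone. The expectation of a quadratic query is a quadratic polynomial in $\rho$, so three values near $1$ give its value at $\rho=0$. There the pattern is independent of $x$ (Section~\ref{sec:sq}).

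These queries either separate $M$ or show that $M_T$ and $M^\star_T$ are multiplicatively close for most patterns. In Section~\ref{sec:tv} we prove that such closeness makes $\TV(Q_+,P_+)$ small, even though $\TV(Q,P)$ may equal $1$. Section~\ref{sec:main} assembles the algorithm.

\subsection{Learning Marginals and Pairs}\label{sec:pairs}

Let $\xi\le1/10$ be an accuracy parameter. A Gaussian with moment matrix $M$ is \emph{$\xi$-standard} if $|M_{0j}|\le\xi$ and $|M_{jj}-1|\le\xi$ for all $j\in[d]$.

\begin{lemma}[Normalization]\label{lem:norm}
With $\poly(d/(\eps\xi))$ samples, and with probability at least $0.999$, we can do the following. We discard some coordinates, each of which is positive with probability at most $\eps/(4d)$. We identify the remaining constant coordinates and their values. For all others, we find $\wh\mu_j$ and $\wh\sigma_j>0$ such that the vector with entries $(x_j-\wh\mu_j)/\wh\sigma_j$ is $\xi$-standard.
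\end{lemma}

\begin{proof}
Let $p=\eps/(8d)$. Estimate each $\Pr[y_j>0]$ to within $p/2$, and discard $j$ if the estimate is below $3p/2$. Each remaining coordinate is positive with probability at least $p$. Its quantiles at levels $1-p/2$ and $1-p/4$ are therefore positive. They equal $\mu_j^\star+\sigma_jq_1$ and $\mu_j^\star+\sigma_jq_2$, where $\sigma_j^2=\Sigma^\star_{jj}$ and $q_1,q_2$ are the standard normal quantiles.

By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\zeta^{-2}\log(2d))$ samples give all the marginal distribution functions to within $\zeta\le p/8$. The normal quantile function is $O(1/p)$-Lipschitz in the relevant range, so the two empirical quantiles have error $O(\sigma_j\zeta/p)$. Since $q_2-q_1\ge p/2$ and $0\le q_1\le q_2=O(1/p)$, solving the two linear equations gives $\mu_j^\star$ and $\sigma_j$ to within $\sigma_j\zeta\poly(1/p)$. A choice $\zeta=\xi\poly(p)$ suffices. Finally, either $\sigma_j=0$ or $\sigma_j\ge2^{-B/2}$. So we recognize constant coordinates, and recover their values by rounding.
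\end{proof}

The output sets the discarded coordinates to zero, which costs at most $\eps/4$ in total variation distance, and copies the constant ones. From now on we work with the other coordinates after normalization, and $d$ denotes their number. Thus $P$ is $\xi$-standard and we observe $\max(x,\theta)$, with known thresholds $\theta_j=-\wh\mu_j/\wh\sigma_j$. The notation $Q_+$ now refers to the law of $\max(x,\theta)$ under $Q$. Define
\[
S_t(x)=\{j:x_j>\theta_j+t\},
\]
so that $S_0(x)$ is the set of observed coordinates.

If $Q$ is also $\xi$-standard, then $|m_j|\le2\xi$, $|\Delta_{jj}|\le3\xi$ and $|\Delta_{ij}|\le3$. Under every $P_s$, each coordinate has variance in $[1/2,2]$ and hence density at most $1$. Let $\pi_{ij}(s)=P_s(i,j\in S_0(x))$.

\begin{definition}[Aligned Gaussian]
A $\xi$-standard Gaussian $Q$ is \emph{aligned} if $|\Delta_{ij}|\,\pi_{ij}(s)\le C_1\xi^{1/4}$ for all $i,j\in[d]$ and $s\in[0,1]$. Here $C_1$ is a sufficiently large absolute constant.
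\end{definition}

The variables $u_j=\max(x_j,\theta_j)-\max(0,\theta_j)$ are observed and satisfy $|u_j|\le|x_j|$. By Chebyshev's inequality, $O(d^2/\xi^2)$ fresh samples estimate all the $\E_P[u_iu_j]$ to within $\xi$, with probability at least $0.999$. We compute these estimates once, and condition on their accuracy.

\begin{lemma}[Pair Test]\label{lem:pair}
Given the moment matrix $M$ of a Gaussian $Q$, we can, in time polynomial in $1/\xi$ and the input size, either separate $M$ or certify that $Q$ is aligned.
\end{lemma}

\begin{proof}
If $Q$ is not $\xi$-standard, a violated inequality separates $M$. Otherwise we claim that, for $i\ne j$ and an absolute constant $C_0$,
\begin{equation}\label{eq:price}
\Big|\E_Q[u_iu_j]-\E_P[u_iu_j]-\Delta_{ij}\int_0^1\pi_{ij}(s)\,ds\Big|\le C_0\xi .
\end{equation}
Convolve $u_i$ and $u_j$ with a narrow smooth bump, and apply \eqref{eq:interp} to their product. The terms that contain $m$ are $O(\xi)$. The function $u_i''$ is now a probability density. Given $x_i=a$, the mean of $|u_j|$ is $O(1+|a|)$, and $1+|a|$ times the density of $x_i$ at $a$ is $O(1)$. Hence $\Delta_{ii}\E_{P_s}[u_i''u_j]=O(\xi)$, and likewise with $i$ and $j$ exchanged. The remaining term is $\Delta_{ij}\E_{P_s}[u_i'u_j']$, which tends to $\Delta_{ij}\pi_{ij}(s)$ as the bump narrows. This proves \eqref{eq:price}.

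Compute each $\E_Q[u_iu_j]$ to within $\xi$ by two-dimensional numerical integration, and subtract the estimate of $\E_P[u_iu_j]$. Suppose that some difference exceeds $(C_0+3)\xi$ in absolute value. By \eqref{eq:price}, $\Delta_{ij}$ has the same sign and $|\Delta_{ij}|>\xi$. Since $|M_{ij}-M^\star_{ij}-\Delta_{ij}|\le2\xi^2$, we know the sign of $M_{ij}-M^\star_{ij}$, which separates $M$.

Otherwise $|\Delta_{ij}|\int_0^1\pi_{ij}=O(\xi)$ for all $i\ne j$. By Fact~\ref{f:ps}, the $(i,j)$-marginals of $P_s$ and $P_{s'}$ can be coupled with mean squared distance $O(|s-s'|)$. The density bound and Markov's inequality give
\[
|\pi_{ij}(s)-\pi_{ij}(s')|\le\inf_{r>0}O\big(r+|s-s'|/r^2\big)=O(|s-s'|^{1/3}).
\]
So if $\pi_{ij}(s)=p$, then $\pi_{ij}\ge p/2$ on an interval of length $\Omega(p^3)$, and $|\Delta_{ij}|p^4=O(\xi)$. As $|\Delta_{ij}|\le3$, we get $|\Delta_{ij}|p=O(\xi^{1/4})$. The case $i=j$ follows from $|\Delta_{jj}|\le3\xi$.
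\end{proof}

\subsection{Statistical Queries from Rectified Samples}\label{sec:sq}

Fix a margin $t\in(0,1)$, and let $\nu$ be the law of the pattern $S_t(x)$ under $P$.

\begin{definition}[Pattern Query]
A \emph{pattern query} is a family $q=(q_T)_{T\subseteq[d]}$, where $q_T$ is a polynomial of degree at most two in $(x_j)_{j\in T}$. Its value is
\[
\val(q)=\E_{T\sim\nu}\ \E_{x\sim P}[q_T(x)].
\]
A function $F$ is an \emph{envelope} of $q$ if $\max_T|q_T(x)|\le F(x)$ almost surely under $P$.
\end{definition}

Our estimator uses an aligned Gaussian $Q_0=\N(\mu_0,\Sigma_0)$ and a step size $\eta\le1/2$. For $l=0,1,2$, let $\rho_l=1-l\eta$. Given a sample, draw $g'\sim\N(0,\Sigma_0)$ independently and put
\[
\wh T_l=\Big\{j\in S_0(x):\ \rho_lx_j+\sqrt{1-\rho_l^2}\,g'_j>\theta_j+t\Big\}.
\]
We call the sample together with these three sets a \emph{record}. From a record we compute
\begin{equation}\label{eq:est}
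\wh q=\sum_{l=0}^2c_l\,q_{\wh T_l}(x),\qquad (c_0,c_1,c_2)=\frac{1}{2\eta^2}\,(\rho_1\rho_2,\ -2\rho_0\rho_2,\ \rho_0\rho_1).
\end{equation}
This uses only observed coordinates. The $c_l$ are the Lagrange weights for extrapolating from $\rho_0,\rho_1,\rho_2$ to $0$, and $\sum_l|c_l|\le2/\eta^2$.

\begin{proposition}[Simulation of Pattern Queries]\label{prop:sq}
For every $\tau\in(0,1/2)$ there are $\eta,\xi_0\ge\poly(t\tau/d)$ such that the following holds when $\xi\le\xi_0$. For every pattern query $q$ with envelope $F$,
\[
|\wh q|\le2\eta^{-2}F(x)\qquad\text{and}\qquad|\E[\wh q]-\val(q)|\le\tau\|F\|_{L_2(P)} .
\]
\end{proposition}

\begin{proof}
The first bound is immediate. For the second, we compare with an ideal experiment. Let $g\sim\N(0,\Sigma^\star)$ be independent of $x$, and for $\rho\in[0,1]$ define
\[
x^\rho=\mu^\star+\rho(x-\mu^\star)+\sqrt{1-\rho^2}\,g,\qquad h(\rho)=\E\big[q_{S_t(x^\rho)}(x)\big].
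\]
The pair $(x,x^\rho)$ is exchangeable, so $h(\rho)=\E[q_{S_t(x)}(x^\rho)]$. For fixed $x$ and $T$, the mean of $q_T(x^\rho)$ over $g$ is $q_T(\mu^\star+\rho(x-\mu^\star))$ plus a constant multiple of $1-\rho^2$. Hence $h$ is a polynomial of degree at most two, and
\begin{equation}\label{eq:extrap}
\val(q)=h(0)=\sum_lc_l\,h(\rho_l).
\end{equation}

We now couple $\wh T_l$ with $S_t(x^{\rho_l})$. Condition on $x$ and let $S=S_0(x)$. Generate the $S$-coordinates of $g$ and $g'$ by applying the square roots of their covariance matrices to one standard Gaussian vector. Draw the other coordinates from their conditional laws. Given $x$, each of $g$ and $g'$ has its prescribed law, so each is independent of $x$. By Fact~\ref{f:ps} and alignment,
\begin{equation}\label{eq:couple}
\E\sum_{j\in S}(g_j-g'_j)^2\le\sum_{i,j}|(\Sigma_0-\Sigma^\star)_{ij}|\,\pi_{ij}(0)=O(d^2\xi^{1/4}).
\end{equation}
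The two sets can disagree at a coordinate $j$ in two ways.

If $j\notin S$, disagreement requires $x_j^{\rho_l}-x_j>t$. This difference is a centered Gaussian with variance $2(1-\rho_l)\Sigma^\star_{jj}\le8\eta$, so the probability is at most $e^{-t^2/(16\eta)}$.

If $j\in S$, the two numbers compared with $\theta_j+t$ differ by at most $\xi+|g_j-g'_j|$. Let $r=\xi^{1/12}$. Disagreement requires $|x_j^{\rho_l}-\theta_j-t|\le2r$ or $|g_j-g'_j|>r$. The density bound controls the first event, and \eqref{eq:couple} controls the second. Altogether,
\[
\Pr[\wh T_l\ne S_t(x^{\rho_l})]\le\omega:=d\,e^{-t^2/(16\eta)}+O(d^2\xi^{1/12}).
\]
By \eqref{eq:extrap} and the Cauchy--Schwarz inequality, $|\E[\wh q]-\val(q)|\le4\eta^{-2}\sqrt\omega\,\|F\|_{L_2(P)}$. Take $\eta=t^2/(C\log(d/(t\tau)))$ for a large constant $C$, and then a sufficiently small $\xi_0=\poly(\eta\tau/d)$.
\end{proof}

\subsection{From Typical Patterns to Total Variation}\label{sec:tv}

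Let $Q=\N(\mu,\Sigma)$ have moment matrix $M$, and let $\gamma\le1/2$. Call $T\subseteq[d]$ \emph{good} if
\[
(1-\gamma)M_T\preceq M^\star_T\preceq(1+\gamma)M_T,
\]
and \emph{bad} otherwise. Subsets of good sets are good.

\begin{proposition}[Typical Patterns Determine the Output]\label{prop:tv}
Suppose that $Q$ is aligned and $\Pr_{T\sim\nu}[T\text{ is bad}]\le\gamma$. Then
\[
\TV(Q_+,P_+)=O\big(dt+d^3t^{-2}\sqrt\beta\big),\qquad\text{where }\beta=\gamma+O(d^2t^{-2}\xi^{1/4}).
\]
\end{proposition}

\begin{proof}
We may assume that $\beta\le1$. We use a smooth version of the event that the pattern equals $T$. Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $a\in\{1,2\}$, let
\[
\psi^a_j=\psi\Big(\frac{x_j-\theta_j-at}{t}\Big),\qquad\chi^a_T(x)=\prod_{j\in T}\psi_j^a\prod_{j\notin T}(1-\psi_j^a).
\]
The function $\chi_T^a$ and its derivatives vanish at $x$ unless $S_{(a+1)t}(x)\subseteq T\subseteq S_{at}(x)$. The product form gives $\sum_T\chi^a_T=1$ and
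\begin{equation}\label{eq:chi}
\sum_T|\partial_j\chi_T^a|\le O(t^{-1})\,\mathbf 1\{j\in S_{at}(x)\},\qquad
\sum_T|\partial_{ij}\chi_T^a|\le O(t^{-2})\,\mathbf 1\{i,j\in S_{at}(x)\}.
\end{equation}
We first show that bad patterns stay rare along the path from $P$ to $Q$.

\begin{claim}\label{cl:rare}
For every $s\in[0,1]$, $P_s(S_{2t}(x)\text{ is bad})\le\beta$.
\end{claim}
\begin{proof}
Let $F=\sum_{T\text{ bad}}\chi^1_T$. Then $F=1$ when $S_{2t}(x)$ is bad, and $F=0$ when $S_t(x)$ is good. In particular, $\E_P[F]\le\gamma$. By \eqref{eq:interp}, \eqref{eq:chi} and alignment,
\[
\Big|\frac{d}{ds}\E_{P_s}[F]\Big|\le O(d\xi/t)+O(t^{-2})\sum_{i,j}|\Delta_{ij}|\,\pi_{ij}(s)=O(d^2t^{-2}\xi^{1/4}).\qedhere
\]
\end{proof}

From now on, $\chi_T$ means $\chi^a_T$ with $a=2$.

\begin{claim}\label{cl:path}
For each good $T$, let $f_T$ be a measurable function of $(x_j)_{j\in T}$ with $|f_T|\le1$. Let $J(s)=\sum_{T\text{ good}}\E_{P_s}[\chi_Tf_T]$. Then $|J(1)-J(0)|=O(d^3t^{-2}\sqrt\beta)$.
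\end{claim}
\begin{proof}
By approximation in $L_1(P+Q)$, we may take each $f_T$ continuous. We may then assume that both covariances are nonsingular. Indeed, adding $\lambda I$ to both keeps every good set good. As $\lambda\to0$, the values $J(0)$ and $J(1)$ converge, and the probability in Claim~\ref{cl:rare} converges uniformly in $s$ by the density bound.

Fix $s$, and let $\mu_s$ and $\Sigma_s$ be the parameters of $P_s$. Write $x=\mu_s+\Sigma_s^{1/2}z$ with $z\sim\N(0,I_d)$, and put
\[
K=\Sigma_s^{-1/2}\Delta\Sigma_s^{-1/2},\qquad e=\Sigma_s^{-1/2}m .
\]
The derivative in $s$ of the log-density is $e^Tz+\frac12(z^TKz-\tr K)$. Let $a_j$ be the $j$-th column of $\Sigma_s^{1/2}$, so that $\|a_j\|^2\le2$, and let $V_U$ be the span of $\{a_j:j\in U\}$.

Suppose that $U$ is good and $w$ is supported on $U$. Goodness compares the second moments of $w^Tx+w_0$ under $P$ and $Q$. Minimizing over $w_0$ gives $|w^T\Delta w|\le\gamma\,w^T\Sigma w$. The bilinear form of the same comparison, applied to $w^T(x-\mu)$ and $1$, gives $|w^Tm|\le\gamma\sqrt{w^T\Sigma w}$. Since $w^T\Sigma w\le2w^T\Sigma_sw$, we obtain
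\begin{equation}\label{eq:good}
|v^TKv'|\le2\gamma\|v\|\|v'\|\quad\text{and}\quad|e^Tv|\le2\gamma\|v\|\qquad\text{for all }v,v'\in V_U .
\end{equation}

Now fix a good $T$. Let $\Pi$ be the orthogonal projection onto $V_T$, let $\tilde z=\Pi z$, and let $b_j=(I-\Pi)a_j\in V_{T\cup\{j\}}$. The function $f_T$ depends only on $\tilde z$. Gaussian integration by parts in $(I-\Pi)z$ therefore differentiates only $\chi_T$, and gives
\begin{multline}\label{eq:ibp}
\frac{d}{ds}\E_{P_s}[\chi_Tf_T]=\E\Big[f_T\Big\{\chi_T\cdot\Big(e^T\tilde z+\tfrac12\tilde z^TK\tilde z-\tfrac12\tr(\Pi K)\Big)\\
+\sum_j\partial_j\chi_T\cdot\big(e^Tb_j+\tilde z^TKb_j\big)+\tfrac12\sum_{i,j}\partial_{ij}\chi_T\cdot b_i^TKb_j\Big\}\Big].
\end{multline}
We bound the coefficients of $\chi_T$ and of its derivatives in two cases.

Suppose first that $S_{2t}(x)$ is good. Every nonzero term in \eqref{eq:ibp} has $T$ and its indices $i,j$ inside $S_{2t}(x)$. By \eqref{eq:good} with $U=S_{2t}(x)$, its coefficient is $O(\gamma(d+\|z\|^2))$.

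For any other $x$, the coefficients are still $O(d+\|z\|^2)$. For the first coefficient this is \eqref{eq:good} with $U=T$. For the others, give $v=\Sigma_s^{1/2}w$ the norm $\|v\|_*=\sqrt{w^T(\Sigma+\Sigma^\star)w}$. Since $\pm\Delta\preceq\Sigma+\Sigma^\star$, we have $|v^TKv'|\le\|v\|_*\|v'\|_*$. Also $\|a_j\|_*\le2$, and $\|v\|_*=O(\|v\|)$ on $V_T$ because $T$ is good. Thus $\|b_j\|_*\le\|a_j\|_*+\|\Pi a_j\|_*=O(1)$ and $\|\tilde z\|_*=O(\|z\|)$. Finally, $e^Tb_j=m_j-e^T\Pi a_j=O(1)$.

Both bounds are uniform in $T$. Summing \eqref{eq:ibp} over good $T$ and using \eqref{eq:chi}, we get
\[
|J'(s)|\le O(d^2t^{-2})\,\E\big[(d+\|z\|^2)\big(\gamma+\mathbf 1\{S_{2t}(x)\text{ is bad}\}\big)\big]=O(d^3t^{-2}\sqrt\beta),
\]
by the Cauchy--Schwarz inequality and Claim~\ref{cl:rare}.
\end{proof}

To finish, let $f$ be measurable with $|f|\le1$. Let $y'$ have entries $x_j$ for $j\in S_{3t}(x)$ and $\theta_j$ otherwise. Under both $P$ and $Q$, it equals $\max(x,\theta)$ except with probability at most $3dt$. Define $f_T$ by evaluating $f$ at $y'$ after resetting the coordinates outside $T$ to $\theta_j$. Then $f_T=f(y')$ whenever $\chi_T\ne0$, because in that case $T\supseteq S_{3t}(x)$. So $\sum_{T\text{ good}}\chi_Tf_T=f(y')$ whenever $S_{2t}(x)$ is good. The two claims now give
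\[
\Big|\E_{Q_+}[f]-\E_{P_+}[f]\Big|\le12dt+2\beta+O(d^3t^{-2}\sqrt\beta).\qedhere
\]
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}\label{sec:main}

\paragraph{The queries.}
For $M\succeq0$, define a positive semidefinite bilinear form on symmetric matrices by
\[
\langle X,Y\rangle_M=\E_{T\sim\nu}\big[\tr(M_T^+X_TM_T^+Y_T)\big],\qquad\text{and let}\quad\mathcal E(M)=\langle M^\star-M,M^\star-M\rangle_M .
\]
Thus $\mathcal E(M)$ is the mean squared relative error of $M$ on a random pattern. The pattern query
\[
q^{M,X}_T(x)=\bar x_T^TM_T^+X_TM_T^+\bar x_T-\tr(M_T^+X_T)
\]
has value $\langle M^\star-M,X\rangle_M$. Let $\wh G_M(X)$ be the average of its estimator \eqref{eq:est} over $N$ records. Note that $\wh G_M$ is a linear functional.

\paragraph{The parameters.}
Let $n_0=d(d+3)/2$ and $\Lambda=1+2n_0(n_0+1)$. Choose $t=\Theta(\eps/d)$, and then $\gamma=\poly(\eps/d)$, so that the bound of Proposition~\ref{prop:tv} is at most $\eps/2$ whenever $\beta\le2\gamma$. Set
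\[
\tau_1=\frac{\gamma^3}{3n_0},\qquad\tau_2=\frac{\tau_1^2}{8(d+1)\Lambda^2}.
\]
Take $\eta$ and $\xi_0$ from Proposition~\ref{prop:sq} with $\tau=\tau_2/(C\Lambda^2d)$, for a large constant $C$. Finally choose $\xi\le\xi_0$ small enough that $\beta\le2\gamma$. All these parameters are $\poly(\eps/d)$. We can fix them in advance using the original dimension, since the bounds only improve when coordinates are removed.

\paragraph{The search space.}
Before normalization, the $n_0$ free entries of $M^\star$, multiplied by $2^{2B}$, are integers of absolute value at most $2^{4B+1}$. Normalization is a known invertible rational linear map on moment matrices. We therefore use these scaled entries as coordinates on the symmetric matrices $X$ with $X_{00}=1$. In these coordinates, $M^\star$ is an integer point.

We maintain an affine subspace $L\ni M^\star$ of dimension $n$, and parametrize it by $n$ of the coordinates. In this parametrization $M^\star$ is a point $v^\star\in\mathbb Z^n$ with $\|v^\star\|_2\le R:=n_02^{4B+1}$.

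Consider an ellipsoid containing $v^\star$, with center $a$ and matrix $H$. Gaussian elimination gives a rational decomposition $H=\sum_{i=1}^nh_i\ell_i\ell_i^T$. Choose rationals $s_i\in[\sqrt{h_i}/2,\sqrt{h_i}]$. Let $M$ be the matrix with coordinates $a$, and let $M+A_i$ be the matrix with coordinates $a+s_i\ell_i$. The points $a\pm s_i\ell_i$ lie in the ellipsoid, and
\begin{equation}\label{eq:axes}
M^\star-M=\sum_{i=1}^n\lambda_iA_i\qquad\text{for some }|\lambda_i|\le2 .
\end{equation}
A functional that separates $M$ gives a shallow cut, namely the negative of its gradient on $L$. This gradient is nonzero because the separation is strict.

\begin{algorithm}[ht]
\caption{Learning from Rectified Samples.}\label{alg:main}
Normalize the coordinates and estimate the pair moments, as in Section~\ref{sec:pairs}. Start with $L=\{X:X_{00}=1\}$. While $n=\dim L>0$, do the following.
\begin{enumerate}
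\item Run the ellipsoid method in $L$ until $\det H\le2^{-n(n+3)}$. Answer each ellipsoid by the first of these steps that gives a cut.
\begin{enumerate}
\item If some $M\pm A_i/(n+1)$ is not positive semidefinite, return the cut of Claim~\ref{cl:dom}.
\item Run the pair test on $M$. If it separates $M$, return that cut.
\item On the first visit to this step, let $Q_0$ be the Gaussian of $M$ and draw $N$ records, which are kept for the rest of the algorithm. If $|\wh G_M(A_i)|\le\tau_1$ for all $i$, \textbf{stop and output} $M$. Otherwise return the cut given by $\wh G_M$.
\end{enumerate}
\item Find $c\in\mathbb Z^n$ by Fact~\ref{f:lll}. Intersect $L$ with the hyperplane on which $c^Tv$ equals the integer nearest to $c^Ta$.
\end{enumerate}
When $\dim L=0$, \textbf{output} the only point of $L$.
\end{algorithm}

The analysis of Algorithm~\ref{alg:main} has three claims. The first shows that step (a) makes the candidate dominate $M^\star$. This bounds the variance of the queries, whatever the condition number.

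\begin{claim}\label{cl:dom}
If some $M\pm A_i/(n+1)$ is not positive semidefinite, we can compute a shallow cut. Otherwise $M\succeq0$, $M^\star\preceq\Lambda M$, and $\pm A_i\preceq\Lambda M$ for all $i$.
\end{claim}
\begin{proof}
In the first case, Gaussian elimination finds a rational $w$ with $w^T(M\pm A_i/(n+1))w<0\le w^TM^\star w$. Let $c$ be the negative gradient of $X\mapsto w^TXw$ on $L$. Then $c\ne0$ and
\[
c^Tv^\star<c^T\Big(a\pm\frac{s_i\ell_i}{n+1}\Big)\le c^Ta+\frac{\sqrt{c^THc}}{n+1}.
\]
In the second case, $\pm A_i\preceq(n+1)M$. Hence $M\succeq0$, and \eqref{eq:axes} gives $M^\star\preceq(1+2n(n+1))M$.
\end{proof}

Call a pair of rational symmetric matrices $(M,X)$ \emph{admissible} if $M^\star\preceq\Lambda M$ and $\pm X\preceq\Lambda M$.

\begin{claim}\label{cl:unif}
For some $N=\poly(d/\eps)$, with probability at least $0.999$, every admissible pair satisfies $|\wh G_M(X)-\langle M^\star-M,X\rangle_M|\le\tau_2/2$.
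\end{claim}
\begin{proof}
Almost surely $\bar x$ lies in the range of $M^\star$, so $\bar x\bar x^T\preceq Z M^\star$ with $Z=\bar x^T(M^\star)^+\bar x$. Here $Z-1$ is chi-squared with at most $d$ degrees of freedom. For an admissible pair we get $\bar x_T\bar x_T^T\preceq\Lambda Z M_T$, and hence $\bar x_T^TM_T^+\bar x_T\le\Lambda Z$ for every $T$. So all the queries $q^{M,X}$ share the envelope $F=\Lambda(\Lambda Z+d+1)$, and $\|F\|_{L_2(P)}=O(\Lambda^2d)$.

The Gaussian $Q_0$ is aligned and is chosen before the records are drawn. By Proposition~\ref{prop:sq}, each estimator has bias at most $\tau_2/4$ and is bounded by $2\eta^{-2}F$. It has $O(d^2)$ real parameters. It is evaluated with $O(d^3)$ arithmetic operations and comparisons, since a pseudoinverse can be computed from a rank factorization. By Fact~\ref{f:uc}, the expected uniform deviation from the mean is $O(\eta^{-2}\Lambda^2d\sqrt{d^5/N})$. Markov's inequality completes the proof.
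\end{proof}

We condition on this event. The next claim needs only error $\tau_2$, which leaves $\tau_2/2$ for rounding.

\begin{claim}\label{cl:cut}
If step (c) outputs $M$, then its Gaussian $Q$ satisfies $\TV(Q_+,P_+)\le\eps/2$. Otherwise $\wh G_M$ separates $M$.
\end{claim}
\begin{proof}
By Claim~\ref{cl:dom}, the pairs $(M,A_i)$ and $(M,M^\star-M)$ are admissible. Suppose that $M$ is output. By \eqref{eq:axes},
\[
\mathcal E(M)\le\wh G_M(M^\star-M)+\tau_2\le2n_0\tau_1+\tau_2\le\gamma^3 .
\]
Since $M^\star_T\preceq\Lambda M_T$, the range of $M_T^\star$ lies in that of $M_T$. So $T$ is good whenever
\[
\big\|(M_T^+)^{1/2}(M^\star_T-M_T)(M_T^+)^{1/2}\big\|_F\le\gamma .
\]
The mean square of this norm under $\nu$ is $\mathcal E(M)$, so $T\sim\nu$ is bad with probability at most $\gamma$. Step (b) certified that $Q$ is aligned, and Proposition~\ref{prop:tv} applies.

Otherwise $|\langle M^\star-M,A_i\rangle_M|\ge\tau_1/2$ for some $i$. We have $\langle A_i,A_i\rangle_M\le(d+1)\Lambda^2$. The Cauchy--Schwarz inequality gives $\mathcal E(M)\ge\tau_1^2/(4(d+1)\Lambda^2)=2\tau_2$. Therefore $\wh G_M(M^\star-M)\ge\tau_2>0$.
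\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:pair} and Claims~\ref{cl:dom} and~\ref{cl:cut}, every cut is valid, so every ellipsoid contains $v^\star$. When $\det H\le2^{-n(n+3)}$, Fact~\ref{f:lll} gives $|c^Tv^\star-c^Ta|\le\sqrt{c^THc}<1/2$. Since $c^Tv^\star$ is an integer, step 2 keeps $M^\star$ in $L$, and it lowers $\dim L$ by one. Within $n_0$ phases, the algorithm therefore outputs either a matrix accepted in step (c) or $M^\star$ itself. Undoing the normalization and restoring the removed coordinates gives total error at most $\eps/2+\eps/4$.

Samples are drawn for normalization, for the pair moments and for the records. Their total number is $\poly(d/\eps)$, and the three events on which we conditioned fail with total probability at most $0.003$.

For the running time, note that every phase uses the same bound $R$. By Facts~\ref{f:ell} and~\ref{f:lll}, each phase has $\poly(d,B)$ rounds, and each ellipsoid and each new equation has $\poly(d,B)$ bits. These bounds do not depend on earlier phases, so bit sizes do not compound. All candidates $M$, and all the pseudoinverses $M_T^+$, are thus rational matrices of a size that is polynomially bounded in advance. We compute them exactly.

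In particular, $\|M_T^+\|\le2^{\poly(d,B,1/\eps)}$. Reading the records to polynomially many bits then changes each value $\wh G_M(X)$ used in Claim~\ref{cl:cut} by less than $\tau_2/2$, and leaves every set $\wh T_l$ unchanged, except with probability $0.001$. The total time is $\poly(d,B,1/\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
Let $N'$ be the sample size in Theorem~\ref{thm:main} for accuracy $\eps/2$. It does not depend on the number of bits. Round the entries of $\mu^\star$ and $\Sigma^\star$ to multiples of $2^{-B'}$, where $B'=B+O(\log(dN'/\eps))$. Since $\Sigma^\star\succeq2^{-B}I$, the result is a Gaussian $P'$ with
\[
\TV(P,P')=O(d\,2^{B-B'})\le\eps/(100N').
\]
Run the algorithm with parameter $B'$. Its input can be coupled with $N'$ samples from $P'_+$, except with probability at most $1\%$. The corollary follows from Theorem~\ref{thm:main} and the triangle inequality.
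\end{proof}

\end{document}
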